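# On the Exact Worst-Case Time-Scale Separation for a Class of Fixed-Time Gradient Flows with Plants in the Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-time gradient flow remains fixed-time stable when connected to a suitable fixed-time plant that is sufficiently fast. However, the available estimates of the required speed are very conservative. In this paper, we compute the exact worst-case separation over all plants that obey a given Lyapunov inequality and all gradient dominated costs with a given sensitivity to the plant's state. The gradient may be rescaled by any increasing fixed-time nonlinearity $F$ that is smooth away from zero and grows at most like $\exp(Cs^2)$. The threshold is determined by the convex envelope of $1/F$. Below it, a composite Lyapunov function certifies fixed-time stability, with an explicit settling time. Above it, some loop in the class, whose cost may be nonconvex, has a periodic orbit. For quadratic costs and the usual two-power nonlinearity, we show that the threshold predicted by the homogeneous limits is correct for all curvature bounds if and only if the two exponents satisfy an explicit inequality. A final example shows that the exponent $2$ in the growth condition cannot be increased.

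## I. Introduction

### A. Literature Review

Many real-time optimization schemes feed measurements from a stable plant into a gradient algorithm. The resulting loop is a singularly perturbed system of the form

$$\dot x=-k\,\mathbf F(P(x,z)),\qquad \varepsilon\dot z=g(x,z),\tag{1}$$

where $x$ is the input of the plant, $z$ is its state, $P$ is the measured gradient, and $\mathbf F(u)=F(|u|)u/|u|$. The choice $F(s)=s^a+s^b$, with $0<a<1<b$, gives the flows of Garg and Panagou [1], which are fixed-time stable in the sense of [2].

Tang, Krstic and Poveda [3] extended the composite Lyapunov method of Saberi and Khalil [4] to fixed-time stability. For quadratic costs, and a plant stabilized with the same exponents, they proved that (1) is fixed-time stable for small $\varepsilon$. In their numerical example the certified range is $\varepsilon<10^{-15}$, while the simulation converges at $\varepsilon=10^{-3}$. Their later work covers smooth strongly convex costs and external inputs [5], again with an estimate that they describe as conservative. The small-gain approach of [6] avoids time-scale separation, but requires the cost to have sufficiently large curvature. Homogeneous interconnections are studied in [7]. These works give sufficient conditions, and they do not determine how far the range of $\varepsilon$ can be extended.

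For $F(s)=s$ and exponentially stable plants, Menta et al. [8] and Hauswirth et al. [9, Thm. III.2] obtained an explicit sufficient gain bound that does not involve a strong convexity constant. Their key idea, which we also use, is to express the decrease of the cost through the measured gradient rather than the true one. The rest of their argument relies on a quadratic form, which is not available for nonlinear $F$.

### B. Contributions

We determine the largest range of $\varepsilon$ that can be guaranteed for (1) from the plant's Lyapunov inequality and the coupling constants.

1. For gradient dominated costs, and $F$ as in Assumption 1, Theorem 1 gives the exact worst-case threshold in terms of the convex envelope of $1/F$. The plants used in the lower bound are those of [3], with a skew-symmetric drift. The envelope appears because such a plant can make the optimizer alternate rapidly between two speeds, as in the classical relaxation of control problems [10].

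2. For quadratic costs, Theorem 2 characterizes the exponents for which the homogeneous limits [11] give the correct threshold for all curvature bounds. For the remaining exponents, a periodic orbit can exist although both homogeneous limits are stable for every admissible plant. This bears on the connection with homogeneity raised in [3].

3. For the example of [3], whose plant gain is denoted by $\nu$, we certify $\varepsilon\le0.019\nu$. We also show that a guarantee based on the hypotheses of [3] and the largest curvature of the cost cannot reach $0.54\nu$.

4. Proposition 1 shows that if $F$ grows like $\exp(s^p)$ with $2<p\le 3$, then for every $\varepsilon$ some admissible plant produces finite escape, even with a quadratic cost.

Section II contains the preliminaries, and Section III the main result. Section IV treats quadratic costs, Section V gives the finite escape example, and Section VI concludes.

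## II. Preliminaries

### A. Notation and Auxiliary Lemmas

We write $J$ for the rotation of $\mathbb R^2$ by $\pi/2$, and $\langle\cdot\rangle$ for the mean of a periodic function. For a scalar function $G$ with $G(0)=0$, we set $\mathbf G(y)=G(|y|)y/|y|$ and $\mathbf G(0)=0$.

**Assumption 1.** The function $F$ is of class $\mathcal K_\infty$, smooth with $F'>0$ on $(0,\infty)$, and for some $C>0$,

$$T_F:=\int_0^\infty\frac{ds}{F(s)}<\infty,\qquad F(s)\le C\exp(Cs^2).$$

The function $G:[0,\infty)\to[0,\infty)$ is continuous, vanishes only at $0$, and is smooth on $(0,\infty)$. □

Let $f$ be the convex envelope of $1/F$ on $(0,\infty)$, that is,

$$f(s)=\inf\Big\{\frac{p}{F(s_1)}+\frac{1-p}{F(s_2)}:\ ps_1+(1-p)s_2=s,\ p\in[0,1],\ s_1,s_2>0\Big\}.\tag{2}$$

**Lemma 1.** Under Assumption 1, the following hold.

(a) $(1-1/c)/F(cs)\le f(s)\le 1/F(s)$ for all $s>0$ and $c>1$.

(b) $f$ is $C^1$ with $f'<0$. The function $m:=-1/f'$ is nondecreasing, and $\lambda:=fm$ satisfies

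$$(w+\lambda(w)-s)F(s)\le m(w)\qquad\forall\, w>0,\ s\ge0.\tag{3}$$

(c) $\lambda$ is bounded near $0$, and $\int_0^\infty\lambda=\infty$. □

*Proof:* The affine function $\sigma\mapsto(1-\sigma/(cs))/F(cs)$ lies below $1/F$, which gives (a).

Near a point where $f<1/F$, the envelope is affine. At a point where $f=1/F$, the convex function $f$ is touched from above by a differentiable function. Hence $f$ is differentiable everywhere, and so $C^1$. Since $f$ is convex, positive, and tends to zero, $f'$ is negative and nondecreasing. The tangent line at $w$ gives

$$1/F(s)\ge f(s)\ge (w+\lambda(w)-s)/m(w),$$

which implies (3).

Taking $s=1$ in the last display gives $\lambda(w)\le1+f(1)m(1)$ for $w\le1$. Finally, $1/\lambda=-(\log f)'$. By the Cauchy–Schwarz inequality, item (a), and the growth bound, there is $C'$ such that for all $s\geq1$,

$$s^2\le\log\frac{f(s)}{f(2s)}\int_s^{2s}\lambda\le\log\big(2f(1)F(4s)\big)\int_s^{2s}\lambda\le C's^2\int_s^{2s}\lambda .$$

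Summing over $s=1,2,4,\dots$ proves (c). ∎

### B. Fixed-Time Stable Systems

Vector fields are assumed only to be continuous, and stability statements refer to all solutions. As in [3], the origin is *globally fixed-time stable* if the solutions obey a generalized $\mathcal{KL}$ bound that vanishes after a continuous and bounded settling time. We use the following standard comparison principle.

**Lemma 2.** Let $\Psi$ be locally Lipschitz, positive definite and radially unbounded. Suppose that $\dot\Psi\le-\psi(\Psi)$ almost everywhere along every solution, where $\psi\ge 0$ is nondecreasing and $T:=\int_0^\infty dV/\psi(V)<\infty$. Then the origin is globally fixed-time stable, with settling time at most $T$. □

*Proof:* With $S(V)=\int_0^V1/\psi$, integration gives $S(\Psi(t))\le\max\{S(\Psi(0))-t,0\}$. ∎

## III. Main Results

Consider (1) with $x\in\mathbb R^N$, $z\in\mathbb R^M$, $k>0$, and $g$ continuous. The plant has a $C^1$ steady-state map $h$, with $h(0)=0$ and $g(x,h(x))=0$. We set $y=z-h(x)$. Given a $C^1$ cost $\phi(x,z)$, the reduced cost and the measured gradient are, as in [5], [9],

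$$\Phi(x)=\phi(x,h(x)),\qquad P(x,z)=\nabla_x\phi(x,z)+Dh(x)^\top\nabla_z\phi(x,z).$$

Fix constants $\gamma,\ell>0$.

**Assumption 2.** There is a locally Lipschitz, positive definite and radially unbounded function $W$, of class $C^1$ away from the origin, such that for all $x$ and all $y\ne0$,

$$\nabla W(y)^\top g(x,y+h(x))\le-G(W(y)),\qquad |Dh(x)^\top\nabla W(y)|\le\gamma.\quad\square$$

**Assumption 3.** The function $\Phi$ is positive definite and radially unbounded, and there is $\mu>0$ such that for all $x,y$,

$$|\nabla\Phi(x)|^2\ge2\mu\Phi(x),\qquad |P(x,y+h(x))-\nabla\Phi(x)|\le\ell\,W(y).\quad\square$$

These assumptions cover the plants and time-invariant costs of [5, Sec. IV], with $W$ the square root of the Lyapunov function used there. The data of the problem are $(F,G,k,\gamma,\ell)$. The dimensions and the constant $\mu$ may vary from one loop to another.

**Theorem 1.** Let Assumption 1 hold, and define

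$$\varepsilon^*:=\frac1{k\gamma}\,\inf_{r>0}\,G(r)f(\ell r).\tag{4}$$

(a) If $0<\varepsilon<\varepsilon^*$, then every loop (1) satisfying Assumptions 2–3 is globally fixed-time stable, with settling time at most

$$\frac{T_F}{k(1-\varepsilon/\varepsilon^*)}\Big(\frac{32}{\mu}+\frac{2}{\gamma\ell}\Big).\tag{5}$$

(b) If $\varepsilon>\varepsilon^*$, then some loop (1) satisfying Assumptions 2–3 has a nonconstant periodic solution. One can take $N=M=2$, $h(x)=\gamma x$, $W(y)=|y|$, a smooth cost, and $g=\omega Jy-\mathbf G(y)$ for some $\omega>0$. □

For comparison, $T_F/(k\mu)$ is the worst settling time of the reduced flow on $\Phi=\mu|x|^2/2$. When $F$ and $G$ are linear, expression (4) reduces to the sufficient bound of [9].

### A. Stability Below the Threshold

*Proof of Theorem 1(a):* Let $\theta=\varepsilon/\varepsilon^*$ and $L=\gamma\ell$. Along a solution, set $u=|P(x,z)|$ and $w=\ell W(y)$. Assumption 3 gives

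$$\dot\Phi\le-kF(u)(u-w),\qquad|\nabla\Phi|\le u+w.$$

By (4), $G(W)\ge k\gamma\varepsilon^*/f(w)$ when $w>0$. Since $\dot y=g/\varepsilon-Dh\,\dot x$, Assumption 2 then gives

$$\dot w\le kL\Big(F(u)-\frac1{\theta f(w)}\Big).$$

We use the composite function

$$\Psi=\Phi(x)+\Lambda(w),\qquad\Lambda(w):=\frac1L\int_0^w\lambda(s)\,ds.$$

By Lemma 1(c), it is locally Lipschitz, positive definite and radially unbounded in $(x,z)$.

Suppose first that $w>0$, and write $\tau=w+\lambda(w)$. The two differential inequalities give

$$\dot\Psi\le k\big[(\tau-u)F(u)-m(w)/\theta\big].$$

We claim that

$$\dot\Psi\le-k(1-\theta)E,\qquad E:=m(w)+\max\{u-\tau,0\}F(u).\tag{6}$$

For $u>\tau$ this is immediate. For $u\le\tau$ it follows from (3) with $s=u$, because $1/\theta-1\ge1-\theta$.

Now let $s=|\nabla\Phi|/4$, so that $s\le\max\{u,\tau\}/2$. By (3) and the monotonicity of $F$,

$$E\ge(\max\{u,\tau\}-s)F(s)\ge sF(s).$$

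Define the nondecreasing functions

$$\psi_1(V)=\sqrt{\mu V/8}\;F\big(\sqrt{\mu V/8}\big),\qquad\psi_2(V)=m(\Lambda^{-1}(V)),\quad\psi_2(0)=0.$$

Gradient dominance gives $s\ge\sqrt{\mu\Phi/8}$, and $E\ge m(w)$ by definition. Therefore

$$\dot\Psi\le-k(1-\theta)\max\{\psi_1(\Phi),\psi_2(\Lambda(w))\}.\tag{7}$$

At almost every time at which $w=0$, the nonnegative, locally Lipschitz function $\Lambda(w(t))$ has zero derivative. At such times $u=|\nabla\Phi|$ and $\dot\Psi=-kuF(u)$, so (7) still holds.

One of $\Phi$ and $\Lambda(w)$ is at least $\Psi/2$. Hence Lemma 2 applies with $\psi(V)=k(1-\theta)\min_i\psi_i(V/2)$. The substitutions $V=8s^2/\mu$ and $V=\Lambda(w)$ give, respectively,

$$\int_0^\infty\frac{dV}{\psi_1(V)}=\frac{16T_F}{\mu},\qquad\int_0^\infty\frac{dV}{\psi_2(V)}=\frac1L\int_0^\infty f\le\frac{T_F}L.$$

Thus $\int_0^\infty1/\psi$ is at most (5). ∎

### B. Periodic Orbits Above the Threshold

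We first design the orbit and then fit a cost to it, using the next lemma. Let $e(\sigma)=(\cos\sigma,\sin\sigma)$.

**Lemma 3.** Let $X,q:\mathbb R\to\mathbb R^2$ be smooth and $2\pi$-periodic. Suppose that $X'=-\eta e$ for a positive function $\eta$, and that

$$X^\top Je>0,\qquad q^\top Je>0,\qquad\langle q^\top X'\rangle=0.$$

Then there is a smooth, positive definite, radially unbounded function $\Phi$ such that $\nabla\Phi(X(\sigma))=q(\sigma)$ for all $\sigma$, and $|\nabla\Phi|^2\ge2\mu\Phi$ for some $\mu>0$. □

*Proof:* Since $X^\top Je>0$, the curve $X$ winds once around the origin. Its polar angle has positive derivative, because $(JX)^\top X'=\eta X^\top Je>0$. Hence $(s,\sigma)\mapsto sX(\sigma)$ is a diffeomorphism from $(0,\infty)\times\mathbb S^1$ onto $\mathbb R^2\setminus\{0\}$.

Let $\beta=X^\top e/\eta$. Choose a smooth $\chi$ supported in $(1/2,2)$, with $\chi(1)=0$, $\chi'(1)=1$ and $\sup|\chi|\sup|\beta'|<1$. Then

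$$\Xi(s,\sigma)=sX\big(\sigma+\chi(s)\beta(\sigma)\big)$$

is also such a diffeomorphism. It satisfies $\Xi(1,\cdot)=X$ and $\partial_s\Xi(1,\cdot)=X+\beta X'=(X^\top Je)Je$.

Let $\Phi_0>0$ be a periodic primitive of $q^\top X'$, and let $d=(X^\top Je)(q^\top Je)>0$. Choose a smooth function $\tilde\Phi(s,\sigma)$ with $\partial_s\tilde\Phi>0$ that equals $\Phi_0+(s-1)d$ near $s=1$, and equals $s^2|X(\sigma)|^2$ for small and for large $s$. Such a function exists because the three prescribed pieces have positive $s$-derivatives, and their ranges are increasingly ordered once the pieces are short enough.

Set $\Phi=\tilde\Phi\circ\Xi^{-1}$ and $\Phi(0)=0$. This function equals $|x|^2$ near the origin and outside a compact set, and it has no critical point other than $0$. Gradient dominance follows by compactness. Along $X$, the vectors $\nabla\Phi$ and $q$ have the same inner products with $X'$ and with $Je$, so they are equal. ∎

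*Proof of Theorem 1(b):*

*Step 1: A two-speed profile.* Choose $r$ with $G(r)f(\ell r)<\varepsilon k\gamma$, and set $v_0=G(r)/(\varepsilon k\gamma)$. Then $v_0f(\ell r)<1$. By (2), there are $p,s_1,s_2$ such that $ps_1+(1-p)s_2=\ell r$ and

$$\frac{pv_0}{F(cs_1)}+\frac{(1-p)v_0}{F(cs_2)}\tag{8}$$

is less than $1$ at $c=1$. As $c\to0$, expression (8) tends to infinity, so it equals $1$ for some $c\in(0,1)$.

Let $\bar v$ be a $\pi$-periodic step function that takes the values $F(cs_1)$ and $F(cs_2)$ on the fractions of the period given by the two terms of (8). Then $\langle\bar v\rangle=v_0$ and $\langle\bar vF^{-1}(\bar v)\rangle=c\,\ell rv_0$. After mollification, $\bar v$ is smooth, positive and $\pi$-periodic, with

$$\langle\bar v\rangle=v_0,\qquad\langle\bar vF^{-1}(\bar v)\rangle<\ell rv_0.\tag{9}$$

*Step 2: The plant error.* Let $n$ be a periodic primitive of $\bar v-v_0$. For large $\Omega$, define

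$$\rho=r+\frac{k\gamma}{\Omega}n,\qquad v=\bar v-v_0+\frac{G(\rho)}{\varepsilon k\gamma},\qquad u=F^{-1}(v).$$

By construction,

$$\Omega\rho'=k\gamma v-G(\rho)/\varepsilon.\tag{10}$$

As $\Omega\to\infty$, we have $\rho\to r$ and $v\to\bar v$ uniformly. By (9), we can fix $\Omega$ so that $\rho,v>0$ and $\langle vu\rangle<\ell\langle v\rho\rangle$. Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=\langle vu\rangle/(\ell\langle v\rho\rangle)$, and let $R$ be the rotation by $-\alpha$.

*Step 3: The cost.* Set

$$X(\sigma)=\frac k{2\Omega}\int_\sigma^{\sigma+\pi}v(s)e(s)\,ds,$$

$$q=ue-\ell\rho Re=(u-\ell\rho\cos\alpha)\,e+\ell\rho\sin\alpha\,Je.$$

Since $v$ is $\pi$-periodic, $X'=-(k/\Omega)ve$. Also $X^\top Je>0$, because $e(s)^\top Je(\sigma)=\sin(s-\sigma)$. Clearly $q^\top Je>0$, and the choice of $\alpha$ gives $\langle q^\top X'\rangle=0$. Let $\Phi$ be given by Lemma 3, and take

$$\phi(x,z)=\Phi(x)+\ell x^\top R(z-\gamma x),\qquad\omega=\varepsilon\Omega.$$

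With $h(x)=\gamma x$, the reduced cost is $\Phi$, and $P=\nabla\Phi(x)+\ell Ry$. Hence Assumptions 2–3 hold with $W=|y|$.

*Step 4: The orbit.* Let $x(t)=X(\Omega t)$ and $y(t)=\rho(\Omega t)e(\Omega t)$. Then $P=ue$, so $\dot x=-kve=-k\mathbf F(P)$. By (10),

$$\varepsilon\dot z=\varepsilon(\dot y+\gamma\dot x)=\varepsilon(\Omega\rho'-k\gamma v)e+\varepsilon\Omega\rho Je=-\mathbf G(y)+\omega Jy.$$

This is a nonconstant periodic solution of (1). ∎

## IV. Quadratic Costs and the Two-Power Nonlinearity

### A. Model and Analysis

We now specialize to

$$\dot x=-k\mathbf F(Qz),\qquad\varepsilon\dot z=g(x,z),\qquad y=z-x,\tag{11}$$

where $Q$ is symmetric and positive definite, with $\|Q\|\le L$. We call a continuous plant *$\nu$-dissipative* if $g(x,x)=0$ and $y^\top g(x,z)\le-\nu|y|F(|y|)$. For such plants, Assumptions 2–3 hold with $W=|y|$, $G=\nu F$, $\gamma=1$, $\ell=L$ and $\mu=\underline\lambda(Q)$, the smallest eigenvalue of $Q$.

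In this section, $F(s)=s^a+s^b$ with $0<a<1<b$. The closed loop of [3, Sec. IV] is (11) with $a=1-\xi_1$, $b=1-\xi_2$, and

$$g=Ay-\nu\mathbf F(y).\tag{12}$$

This plant is $\nu$-dissipative whenever $A+A^\top\preceq0$. Define

$$\varepsilon_0:=\inf_{r>0}\frac{\nu F(r)}{kF(Lr)}=\frac{\nu}{k\max\{L^a,L^b\}}.$$

The number $\varepsilon_0$ is the threshold predicted by homogeneity. Indeed, if $F$ is replaced by $s^a$ or by $s^b$, then $1/F$ is convex. Inequality (7), which does not use $T_F<\infty$, then shows that both homogeneous limits are globally asymptotically stable for $\varepsilon<\varepsilon_0$. Whether the prediction is correct depends on the inequality

$$\sqrt{a(a+1)}+\sqrt{b(b+1)}\ \ge\ \sqrt2\,(b-a).\tag{13}$$

**Theorem 2.** Let $F(s)=s^a+s^b$ with $0<a<1<b$, and let $k,\nu,L>0$.

(a) If (13) holds and $\varepsilon<\varepsilon_0$, then (11) is globally fixed-time stable in every dimension, for every $Q$ as above and every $\nu$-dissipative plant. Without (13), the same holds for $\varepsilon<\varepsilon_0/(3b+3)$.

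(b) For every $\varepsilon>\varepsilon_0$, system (11)–(12) with $N=2$, $Q=LI$ and some $A=\omega J$ has a nonconstant periodic solution. If $\varepsilon>2\sqrt5\,\nu/(kF(L/\sqrt5))$, one can take $0<\omega<\nu$.

(c) If (13) fails and $L=1$, there are $\varepsilon<\varepsilon_0$ and a $\nu$-dissipative plant for which (11), with $N=2$ and $Q=I$, has a nonconstant periodic solution. □

Part (c) and Section V use the following lemma, which holds for any $F\in\mathcal K_\infty$.

**Lemma 4.** Let $(x(t),z(t))$ be a $C^1$ curve whose image $\Gamma$ is closed, and suppose that $\dot z$ defines a continuous function on $\Gamma$. If $\varepsilon y^\top\dot z<-\nu|y|F(|y|)$ along the curve, then some $\nu$-dissipative plant satisfies $g=\varepsilon\dot z$ on $\Gamma$. □

*Proof:* By Tietze's theorem, $\varepsilon\dot z$ extends to a continuous map $g_0$. The open set $U=\{y^\top g_0<-\nu|y|F(|y|)\}$ contains $\Gamma$ and does not meet $\{y=0\}$. Take a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $\Gamma$ and to $0$ outside $U$. Then $g=\chi g_0-(1-\chi)\nu\mathbf F(y)$ has the required properties. ∎

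*Proof of Theorem 2:* With $t=s^{b-a}$, the sign of $(1/F)''$ is that of

$$s^{2-2a}(2F'^2-FF'')=a(a+1)+\big[a(a+1)+b(b+1)-2(b-a)^2\big]t+b(b+1)t^2.$$

This polynomial is nonnegative for all $t>0$ exactly when the bracket is at least $-2\sqrt{a(a+1)b(b+1)}$. Hence $1/F$ is convex if and only if (13) holds.

(a) Under (13), we have $f=1/F$ and $\varepsilon^*=\varepsilon_0$. In general, take $c=1+1/b$ in Lemma 1(a). Since $F(cs)\le c^bF(s)\le3F(s)$, we get $\varepsilon^*\ge\varepsilon_0/(3b+3)$. In both cases Theorem 1(a) applies.

(b) Choose $r$ with $\nu F(r)/(kF(Lr))<\varepsilon$. By continuity, there is $\beta>1$ such that

$$\varepsilon=\frac{\beta\nu F(r)}{kF(Lr/\beta)}.\tag{14}$$

Set $\tau=\sqrt{\beta^2-1}$, $d=\nu F(r)/r$, $\omega=d/\tau$ and $\Omega=\omega\beta^2/\varepsilon$. Identify $\mathbb R^2$ with $\mathbb C$, and let

$$z=(r/\beta)\exp(i\Omega t),\qquad x=i\tau z.$$

Then $y=(1-i\tau)z$ has modulus $r$, and

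$$Ay-\nu\mathbf F(y)=i\omega(1+i\tau)(1-i\tau)z=i\omega\beta^2z=\varepsilon\dot z.$$

By (14), we also have $\dot x=-(d\beta^2/\varepsilon)z=-k\mathbf F(Lz)$, so this is a solution. For the last claim take $r=1$. The stated bound on $\varepsilon$ forces $\beta>\sqrt5$, and so $\omega=2\nu/\tau<\nu$.

(c) Here $\varepsilon_0=\nu/k$. The continuous function $1/F$ is not convex, so it is not midpoint convex. Hence there are $0<d<r$ and $\varepsilon$ such that

$$\frac{\nu F(r)}{2k}\Big(\frac1{F(r-d)}+\frac1{F(r+d)}\Big)<\varepsilon<\frac\nu k.\tag{15}$$

For $|x|<\rho$ and a unit vector $e$, let

$$S(x,\rho,e)=x^\top e+\sqrt{\rho^2-|x|^2+(x^\top e)^2},$$

which is the positive solution of $|Se-x|=\rho$. Define

$$H(x,\rho,e)=\frac{(Se-x)^\top e}{\rho}-\frac{\nu F(\rho)}{\varepsilon kF(S)}.$$

At $x_0=(d,0)$, $\rho=r$ and $e=(\pm1,0)$, we have $S=r\pm d$, and the first term of $H$ equals $1$. By (15), the average of these two values of $H$ is positive.

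Let $X(\sigma)$ be an ellipse of length $1$, parametrized by arc length, and now let $e=-X'$. As the ellipse flattens onto a horizontal segment, $e$ converges in measure to $(\pm1,0)$, each on half of the period. We can therefore fix the ellipse so that $\bar H:=\langle H(x_0,r,e)\rangle>0$. Let $n$ be a periodic primitive of $H(x_0,r,e)-\bar H$. For small $\delta>0$, set

$$x=x_0+\delta X,\qquad\rho=r+\delta n,\qquad z=S(x,\rho,e)\,e,$$

and introduce time by $\delta\dot\sigma=kF(S)$. Then $\dot x=-k\mathbf F(z)$ and $|y|=\rho$. Moreover,

$$\frac{y^\top\dot z}{\rho}=\dot\rho+\frac{y^\top\dot x}{\rho}=kF(S)\big(n'-H(x,\rho,e)\big)-\frac{\nu F(\rho)}\varepsilon.$$

As $\delta\to0$, the difference $n'-H(x,\rho,e)$ tends uniformly to $-\bar H<0$. The periodic curve $(x,z)$ is simple, because $X$ is. Hence Lemma 4 provides the plant when $\delta$ is small. ∎

**Remark 1.** In the larger class of Theorem 1, the homogeneous prediction can be wrong by an arbitrarily large factor. Take $G=\nu F$ and $\gamma=\ell=L=1$. Using $s_1=1/2$ and $s_2=1+\delta$ in (2) gives

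$$\varepsilon^*/\varepsilon_0\le F(1)f(1)\le8\delta+2(1+\delta)^{-b}\qquad\forall\,\delta>0.$$

Thus $\varepsilon^*/\varepsilon_0\to0$ as $b\to\infty$. □

### B. Numerical Values

Proposition 1 of [3] assumes the gain condition $\nu>\|QA\|/\underline\lambda(Q)$, which implies $\|A\|<\nu$. Let $c_0=\min_{r>0}F(r)/r$, and note that $c_0>1$. Under the gain condition, the plant (12) is $(1-1/c_0)\nu$-dissipative, so Theorem 2(a) applies with this constant in place of $\nu$. Conversely, the examples of Theorem 2(b) with $\omega<\nu$ satisfy the gain condition. They exist for all $\varepsilon>2\cdot5^{(1+b)/2}\varepsilon_0$, since $F(L/\sqrt5)\ge5^{-b/2}\max\{L^a,L^b\}$. Under exactly the hypotheses of [3], the worst-case threshold over $\|Q\|\le L$ is therefore $\varepsilon_0$, up to factors that depend only on the exponents.

The example of [3] has $a=2/3$, $b=5/3$ and $k=1$. Inequality (13) reads $\sqrt{10}\ge\sqrt2$, and $c_0=3\cdot2^{-2/3}$. The Hessian of the cost is the symmetric part of the matrix printed there, and its norm is below $L=6.7$. Theorem 2 gives the following values.

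| Plants | Fixed-time stable for all $\|Q\|\le6.7$ | Periodic orbit for some plant and $Q=6.7I$ |
|---|---|---|
| $\nu$-dissipative | $\varepsilon<\varepsilon_0\approx0.042\nu$ | $\varepsilon>\varepsilon_0$ |
| (12), with the gain condition of [3] | $\varepsilon\le0.019\nu$ | $\varepsilon\ge0.54\nu$ |

The values of $A$ and $\nu$ are not reported in [3]. For $\nu$ of order one, the range $\varepsilon<10^{-15}$ is enlarged by thirteen orders of magnitude, and less than a factor of $30$ remains. The simulated value $\varepsilon=10^{-3}$ is certified whenever $\nu\ge0.06$.

## V. An Example with Finite Escape

The growth bound in Assumption 1 was used only to make $\Psi$ radially unbounded. We now show that its exponent is optimal. Let

$$F(s)=\sqrt s\,\exp(s^p),\qquad2<p\le3.$$

This function satisfies the other requirements of Assumption 1. With $t=ps^p$, we have $s^2F\cdot(1/F)''=t^2+(2-p)t+3/4>0$. Hence $f=1/F$, and for $G=\nu F$ and $\gamma=\ell=1$, formula (4) gives $\varepsilon^*=\nu/k>0$.

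**Proposition 1.** Let $F$ be as above, and let $Q=\operatorname{diag}(1,1,\mu)$ with $0<\mu<(p-2)/4$. For all $\varepsilon,k,\nu>0$, there is a $\nu$-dissipative plant for which (11) has a solution with finite escape time. □

*Proof:* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $E(s)=\exp(s)$. For $s\ge s_0$, define

$$z=\big(s\exp(iE(s)),\ s^{-2\mu}\big),\qquad x=\Big(2\int_s^\infty\exp(iE(\sigma))\,d\sigma,\ s^{-2\mu}\Big).$$

Then $dx/ds=-2Qz/s$. Let $u=|Qz|$, and introduce time by $\dot s=ksF(u)/(2u)$. This gives $\dot x=-k\mathbf F(Qz)$. Since $u\sim s$ and $u\ge s$, the parameter $s$ reaches infinity in finite time.

Substituting $E(\sigma)$ as the variable and integrating by parts shows that the complex component of $x$ is $2iE^{-1}\exp(iE)+O(E^{-2})$. The real component of $y$ is zero. Therefore $|y|=s+O(E^{-1})$, and

$$y^\top\frac{dz}{ds}=s-\operatorname{Re}\big[(-2iE^{-1}+O(E^{-2}))(1+isE)\big]=-s+o(1).$$

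It follows that $y^\top\dot z=-(1/2+o(1))\,k|y|F(u)$.

On the other hand, $u=s+(\mu^2/2+o(1))s^{-1-4\mu}$, so

$$u^p-|y|^p=(p\mu^2/2+o(1))\,s^{p-2-4\mu}\to\infty.$$

Thus $F(u)/F(|y|)\to\infty$. For large $s_0$, we obtain $\varepsilon y^\top\dot z<-\nu|y|F(|y|)$ along the whole curve. The curve is closed as a set and is embedded, because $s$ is the modulus of the complex component of $z$. Lemma 4 provides the plant. ∎

## VI. Conclusions

We determined the worst-case time-scale separation for fixed-time gradient flows with plants in the loop, under Assumptions 1–3. A composite Lyapunov function attains the threshold once its plant term is shaped by the convex envelope of $1/F$. For quadratic costs with two powers, the homogeneous limits give the threshold for all curvature bounds exactly when (13) holds. When (13) fails, we locate the threshold for quadratic costs only within a factor $3b+3$, and its exact value remains open. We also do not decide the boundary case $\varepsilon=\varepsilon^*$, or the threshold of an individual loop, which may exceed that of its class.

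## References

[1] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] M. Tang, M. Krstic, and J. I. Poveda, "On fixed-time stability for a class of singularly perturbed systems using composite Lyapunov functions," arXiv:2408.16905, 2024.

[4] A. Saberi and H. Khalil, "Quadratic-type Lyapunov functions for singularly perturbed systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[5] M. Tang, M. Krstic, and J. I. Poveda, "Fixed-time input-to-state stability for singularly perturbed systems via composite Lyapunov functions," arXiv:2412.16797, 2024.

[6] M. Tang, M. Krstic, and J. I. Poveda, "A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games," arXiv:2512.21314, 2025.

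[7] J. Mendoza-Avila, D. Efimov, L. Fridman, and J. A. Moreno, "On stability of homogeneous systems in presence of parasitic dynamics," *IEEE Trans. Autom. Control*, vol. 68, pp. 6852–6859, 2023.

[8] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Stability of dynamic feedback optimization with applications to power systems," arXiv:1810.06079, 2018.

[9] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," arXiv:1905.06291, 2019.

[10] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders, 1969.

[11] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.
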